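# Stability of the unadjusted Langevin algorithm is undecidable for probit regression

Claude

*Autonomous unpublished manuscript*

We ask which step sizes $h$ make the unadjusted Langevin algorithm converge when the target $\pi$ has Gaussian tails whose scale depends on the direction. In one dimension Roberts and Tweedie gave an explicit inequality. We first show that symmetric tails admit an equally simple answer in every dimension. If $-\log\pi$ behaves at infinity like an even convex function of degree two, with maximum $\gamma$ on the unit sphere, then the chain is geometrically ergodic for $\gamma h<2$ and transient for $\gamma h>2$.

We then show that without symmetry there is no such criterion, even for Bayesian probit regression with a standard normal prior. In dimension five the chain can switch between geometric ergodicity and transience arbitrarily often as $h$ decreases. In a fixed higher dimension, no algorithm can decide from the data which of the two occurs.

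*Keywords:* geometric ergodicity; gradient descent; Langevin algorithms; probit regression; threshold autoregression; transience; undecidability

## 1. The stability problem for the unadjusted Langevin algorithm

### 1.1. WHICH STEP SIZES GIVE A CONVERGENT CHAIN?

The unadjusted Langevin algorithm (ULA) for a density $\pi\propto e^{-U}$ on $\mathbb R^k$ is the Markov chain
$$X_{n+1}=X_n-\tfrac12h\nabla U(X_n)+\sqrt h\,Z_{n+1},\tag{1}$$
where the $Z_n$ are independent standard normal vectors. Before asking how close its limit is to $\pi$, one has to know that it has a limit. Roberts and Tweedie (1996) showed that it need not: for $U(x)=|x|^\beta$ on the line with $\beta>2$, the chain is transient for every $h$. Gaussian tails are the borderline case, in which the answer depends on $h$.

Later work has mostly concerned small steps. If $U$ is strongly convex and $\nabla U$ is $L$-Lipschitz, the deterministic part of (1) is a contraction for $h<4/L$. Precise bounds for small steps are given by Dalalyan (2017), Durmus and Moulines (2017) and Pedrotti and Whalley (2026), and by Chewi *et al.* (2021) under functional inequalities.

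Yet the chain can be stable far beyond $4/L$. Suppose that $k=1$ and that $U$ behaves like $\gamma_+x^2$ on the right and $\gamma_-x^2$ on the left. Then Theorem 3.1(b) of Roberts and Tweedie (1996) gives geometric ergodicity whenever
$$(1-h\gamma_+)(1-h\gamma_-)<1,\qquad\text{that is,}\qquad h<1/\gamma_++1/\gamma_-.\tag{2}$$
A step from the steep side may overshoot by an arbitrarily large factor, provided the following steps make up for it. As for threshold autoregressions (Petruccelli and Woolford 1984), the bound is sharp. Our question is what replaces (2) in higher dimensions.

### 1.2. TARGETS WITH GAUSSIAN TAILS

We write $t_+=\max(t,0)$ and $t_-=(-t)_+$, coordinatewise for vectors, and $\mathbf 1=(1,\dots,1)$.

#### 1.2.1. The class $\mathscr G(Q)$

Let $Q$ be convex, continuously differentiable and positive away from the origin, with $Q(rx)=r^2Q(x)$ for $r\ge0$. We say that $\pi\in\mathscr G(Q)$ if $\nabla U$ is continuous and, for some $0\le\alpha<1$,
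$$|\nabla U(x)-\nabla Q(x)|\le C(1+|x|^\alpha).$$
For such a target we put
$$Tx=x-\tfrac12h\nabla Q(x),\qquad \gamma=\max_{|x|=1}Q(x).$$
We shall see in Section 2 that $\gamma h<2$ always gives geometric ergodicity, and that this threshold is exact when $Q$ is even.

#### 1.2.2. Probit posteriors

By a *probit posterior* we mean a density
$$\pi(x)\propto e^{-|x|^2/2}\prod_{j=1}^J\Phi(b_j\cdot x),\qquad b_j\in\mathbb Q^k,$$
where $\Phi$ is the standard normal distribution function and $b_j$ is the $j$th covariate vector, signed by its response. This density is analytic and strongly log-concave, and $\nabla U$ is Lipschitz. Since $\Phi'(t)/\Phi(t)-t_-$ is bounded, it belongs to $\mathscr G(Q)$ with $\alpha=0$ and
$$Q(x)=\tfrac12|x|^2+\tfrac12\sum_j(b_j\cdot x)_-^2.\tag{3}$$

In Section 4 we show that the set of stable step sizes for a probit posterior can have arbitrarily many components. Our main result, Theorem 5.3, is that stability at a given step size is undecidable. Both rest on Section 3, where we show that ULA on a probit posterior can simulate any recurrent network of rectified linear units without biases.

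### 1.3. RELATED RESULTS ON UNDECIDABILITY

Stability is known to be undecidable for other classes of dynamics. The closest results are those of Blondel *et al.* (2001), for saturated linear systems with an arbitrary matrix, and Gamarnik (2002), for constrained random walks. Section 5 follows the route of Blondel *et al.*, through the immortality construction of Hooper (1966) and the Cantor-set coding of stacks (Moore 1990; Siegelmann and Sontag 1995).

In those settings the dynamics can be designed freely. Here it must be a gradient step for one strongly convex function, and the computation must survive Gaussian noise. Gradient structure is a serious restriction: symmetric networks with monotone units settle into cycles of period at most two (Goles and Olivos 1980). Chatziafratis *et al.* (2019) simulate space-bounded computations by *online* gradient descent, where the loss changes from step to step. The new point in Section 3 is that the overshoot permitted by (2) allows a single fixed convex function to do the work.

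## 2. An exact threshold for symmetric tails

### 2.1. GENERAL CRITERIA

The transition density of (1) is positive and continuous. Hence the chain is Lebesgue-irreducible and aperiodic, and compact sets are small; see Meyn and Tweedie (1993) for these notions. The event
$$E=\{|Z_n|\le n\text{ for all }n\ge1\}$$
has positive probability, and on $E$ we have
$$|X_{n+1}-TX_n|\le C(n+1+|X_n|^\alpha).\tag{4}$$

**Lemma 2.1.** *Let $\pi\in\mathscr G(Q)$.*

(a) *ULA is geometrically ergodic if $|Tx|\le\lambda|x|$ for some $\lambda<1$ and all $x$. The same holds if $T$ is Lipschitz and $|T^mx|\le|x|/2$ for some $m$ and all $x$.*

(b) *ULA is transient if, for some $m$ and some starting point, $|X_{mn}|/n\to\infty$ on $E$.*

**Proof.** For (a), let $N(x)=|x|$ in the first case and $N(x)=\sum_{i<m}|T^ix|$ in the second. Then $N$ is Lipschitz, $N(x)\ge|x|$, and $N(Tx)\le\lambda N(x)$ for some $\lambda<1$. So $\mathrm E_xN(X_1)\le\lambda N(x)+C(1+|x|^\alpha)$, and Theorem 15.0.1 of Meyn and Tweedie (1993) applies to $1+N$.

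For (b), note that $|X_{n+1}|\le C(|X_n|+n+1)$ on $E$, so the whole sequence tends to infinity there. Since $X_1$ has a density, escape has positive probability from a set of starting points of positive measure. A recurrent chain, however, visits the unit ball infinitely often from almost every starting point. □

### 2.2. THE THRESHOLD

**Theorem 2.2.** *Let $\pi\in\mathscr G(Q)$.*

(a) *If $\gamma h<2$, then ULA is geometrically ergodic.*

(b) *If $Q$ is even and $\gamma h>2$, then ULA is transient.*

**Proof.** Write $\tau=h/2$ and $g=\nabla Q(x)$. Homogeneity gives $g\cdot x=2Q(x)$, and so
$$|Tx|^2=|x|^2-4\tau Q(x)+\tau^2|g|^2.\tag{5}$$
Taking $y=g/(2\gamma)$ in $\gamma|y|^2\ge Q(y)\ge Q(x)+g\cdot(y-x)$ gives $|g|^2\le4\gamma Q(x)$. Hence $|Tx|^2\le|x|^2-4\tau(1-\gamma\tau)Q(x)$, and (a) follows from Lemma 2.1.

For (b) we show that the Rayleigh quotient $R(x)=\tau Q(x)/|x|^2$ increases along orbits, as it does in generalized power methods (Journée *et al.* 2010). Suppose that $R(x)>1$, and put $\mu=\tau|g|^2/(2Q(x))-1$. By Cauchy–Schwarz, $\mu\ge2R(x)-1>1$. Evenness, and convexity at the point $\mu x$, give
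$$Q(Tx)=Q(\tau g-x)\ge\mu^2Q(x)+\mu g\cdot(\tau g-x-\mu x)=\mu^2Q(x).$$
By (5), $|Tx|^2/|x|^2=1+2R(x)(\mu-1)$, which lies between $(2R(x)-1)^2$ and $\mu^2$. Therefore
$$R(Tx)\ge R(x),\qquad |Tx|\ge(2R(x)-1)|x|.$$

Write $\gamma\tau=1+2\delta$, and start at a point with $R(X_0)=1+2\delta$ and $|X_0|=\rho$ large. On $E$, as long as $R(X_n)\ge1+\delta$, the norm grows by a factor of at least $1+\delta$ at each step. Since $R$ is locally Lipschitz and homogeneous of degree zero, the errors (4) lower it by a total of at most
$$C\sum_{n\ge0}\Big[\frac{n+1}{\rho(1+\delta)^n}+\{\rho(1+\delta)^n\}^{\alpha-1}\Big].$$
This is less than $\delta$ for large $\rho$. The growth thus continues for ever, and Lemma 2.1(b) applies. □

### 2.3. EXAMPLES

For $U(x)=\frac12\|x\|_p^2$ with $1<p<\infty$ and $k\ge2$, the threshold is $h=4\min(1,k^{1-2/p})$. The Lipschitz constant of $\nabla U$ plays no part: it is infinite for $p<2$ and unbounded as $p\to\infty$.

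For logistic regression with a standard normal prior, $Q(x)=|x|^2/2$, and the threshold is $h=4$ whatever the data. We now turn to the probit link.

## 3. Simulation of networks by probit posteriors

A *ridge map* and a *ridge potential* are finite sums of the respective forms
$$G(x)=\sum_mc_m(w_m\cdot x)_+,\qquad W(s)=\sum_m\beta_m(v_m\cdot s)_+^2.$$
The vectors $c_m,w_m,v_m$ and the scalars $\beta_m$ are rational, with no restriction on signs. A *layer* is a map $g=G_+$ between non-negative orthants.

### 3.1. REMOVING THE GRADIENT CONSTRAINT

Write points of $\mathbb R^p_+\times\mathbb R^q_+$ as $s=(x,x')$, and call $s$ *pure* if $x=0$ or $x'=0$.

**Lemma 3.1.** *From ridge maps $G:\mathbb R^p\to\mathbb R^q$ and $G':\mathbb R^q\to\mathbb R^p$ one can compute a ridge potential $W$ such that, for $x,x'\ge0$:*

(a) *$\nabla_xW\le0$ if $|x|_1\ge|x'|_1$, and $\nabla_{x'}W\le0$ if $|x'|_1\ge|x|_1$;*

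(b) *$\nabla_{x'}W(x,0)=G(x)$ and $\nabla_xW(0,x')=G'(x')$.*

**Proof.** Put
$$\Lambda(x,x')=\tfrac12\sum_{m,i}c_{mi}\big[(w_m\cdot x)_+^2-(w_m\cdot x-x'_i)_+^2\big],$$
so that $\nabla_{x'}\Lambda(x,0)=G(x)$. For $x,x'\ge0$, every partial derivative of $\Lambda$ is at most $C|x|_1$ in absolute value, for a computable integer $C$. In particular $\nabla\Lambda(0,x')=0$. Define $\Lambda'$ from $G'$ in the same way, enlarge $C$ to serve for both, and set
$$W(x,x')=\Lambda(x,x')+\Lambda'(x',x)-C(\mathbf 1\cdot x)_+^2-C(\mathbf 1\cdot x')_+^2.$$
Then (b) holds. Each coordinate of $\nabla_xW$ is at most $C(|x'|_1-|x|_1)$, and symmetrically for $\nabla_{x'}W$, which gives (a). □

Thus the map $\Psi=(\nabla W)_+$ sends every point of the orthant to a pure point, and
$$\Psi(x,0)=(0,G(x)_+),\qquad\Psi(0,x')=(G'(x')_+,0).\tag{6}$$

### 3.2. RESTORING CONVEXITY

The potential $W$ is far from convex. We shall divide it by a large number $M$, so that a quadratic term absorbs its non-convexity, and recover the factor $M$ on the next step by overshooting.

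Let $W=\sum_m\beta_m(v_m\cdot s)_+^2$ be a ridge potential on $\mathbb R^d$. Write points of $\mathbb R^{d+2}$ as $y=(z,a,c)$ with $z\in\mathbb R^d$, and define
$$\iota s=(s,\mathbf 1\cdot s,0),\qquad \sigma(y)=(z+a\mathbf 1)_-,$$
$$V(y)=\sum_m\beta_m(v_m\cdot z-c)_+^2+K\big[(\mathbf 1\cdot z-2c)_+^2-(\mathbf 1\cdot z-c)_+^2\big].$$
For a fixed rational $h\in(0,2)$, define $Q$ by
$$\tfrac12hQ(y)=\tfrac12|y|^2+\tfrac12M|\sigma(y)|^2+M^{-1}V(y).$$
The gradient of $\frac12|\sigma|^2$ is $-\iota\sigma$, so
$$Ty=M\iota\sigma(y)-M^{-1}\nabla V(y).\tag{7}$$
The coordinates $a$ and $c$ serve to switch off the two terms of (7) in turn.

**Lemma 3.2.** *One can compute an integer $K$, a rational $\varepsilon>0$ and an integer $M_0$ such that the following hold for every integer $M\ge M_0$. Here $\mathscr N$ is the set of $y$ with $|y-\iota s|\le\varepsilon|s|$ for some $s\in\mathbb R^d_+$.*

(a) *$Q$ has the probit form (3), with computable $b_j$.*

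(b) *If $y\in\mathscr N$, then $T^2y=\iota(\nabla_zV(y))_+$. In particular, $T^2\iota s=\iota\Psi(s)$ for $s\ge0$.*

(c) *For every $y$, either $Ty\in\mathscr N$ or $|Ty|\le|y|/2$.*

**Proof.** We begin with (b). The function $V$ vanishes on the open cone
$$\mathscr O=\{y:\ c>|z|_1\text{ and }c>v_m\cdot z\text{ for all }m\}.$$
For $s\ge0$ we have
$$-\nabla V(\iota s)=\Big(-\nabla W(s),\ 0,\ 2K|s|_1+2\sum_m\beta_m(v_m\cdot s)_+\Big).$$
Choose $K$ so large that this point satisfies each inequality defining $\mathscr O$ with margin at least $|s|$. At the point $\iota s$ itself, each $z_i+a$ is at least $|s|$. Since $\nabla V$ has a computable Lipschitz bound, we can choose $\varepsilon$ so that
$$\sigma(y)=0\quad\text{and}\quad-\nabla V(y)\in\mathscr O\qquad\text{for all non-zero }y\in\mathscr N.$$
Neither choice depends on $M$. For such $y$, (7) gives $Ty=-\nabla V(y)/M\in\mathscr O$, and hence $T^2y=\iota\sigma(-\nabla V(y))$. As $V$ does not depend on $a$, this is (b).

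If $Ty\notin\mathscr N$, then (7) shows that $\varepsilon M|\sigma(y)|<|\nabla V(y)|/M$. Thus $|Ty|\le C|y|/M$, with $C$ computable and independent of $M$. This gives (c).

For (a), the function $Q-\frac12|y|^2$ is the sum of $(1/h-\frac12)|y|^2$ and of terms $\beta t_+^2$, with $t$ a rational linear form. The negative coefficients $\beta$ are $O(1/M)$, and for these we write $\beta t_+^2=|\beta|t_-^2-|\beta|t^2$. For large $M$ the form $(1/h-\frac12)|y|^2-\sum_{\beta<0}|\beta|t^2$ is positive definite, so it is a positive rational combination of squares of rational linear forms. Now use $t^2=t_-^2+(-t)_-^2$, and the fact that every positive rational is a sum of four rational squares. □

### 3.3. ADDING THE NOISE

Let $g:\mathbb R^p_+\to\mathbb R^p_+$ be a layer. We call $g$ *nilpotent* if some iterate of $g$ vanishes identically. We say that $g$ *escapes robustly* if for every $C$ there is a point $x_0$ such that, for sequences in $\mathbb R_+^p$ starting at $x_0$,
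$$|x_{j+1}-g(x_j)|\le C(j+1)\ \text{ for all }j\quad\Longrightarrow\quad|x_j|\ge C(j+1)^2\ \text{ for all }j.\tag{8}$$
The implication then also holds for finite sequences, since they can be continued by iterating $g$.

**Theorem 3.3.** *Fix a rational $h\in(0,2)$. From a layer $g$ on $\mathbb R^p_+$ one can compute a probit posterior on $\mathbb R^{2p+2}$ for which ULA with step size $h$ is geometrically ergodic if $g$ is nilpotent, and transient if $g$ escapes robustly.*

**Proof.** Write $g=G_+$. Apply Lemma 3.1 with $G'=G$, and then Lemma 3.2.

If $g$ is nilpotent, then by (6) so is $\Psi$. By Lemma 3.2, an orbit of $T$ at least halves its norm at each step until it enters $\mathscr N$, and it then reaches zero within a bounded number of steps. So $|T^ny|\le C2^{-n}|y|$, and Lemma 2.1(a) applies.

Suppose that $g$ escapes robustly. Start at $X_0=\iota s_0$ with $s_0=(x_0,0)$, and work on $E$. The constants below do not depend on $x_0$. Since $T$ is Lipschitz and $\alpha=0$,
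$$|X_{2j+2}-T^2X_{2j}|\le C_1(j+1).$$
As long as $X_{2j}\in\mathscr N$, Lemma 3.2(b) lets us define $s_{j+1}\ge0$ by $T^2X_{2j}=\iota s_{j+1}$. Then
$$|X_{2j}-\iota s_j|\le C_1j,\qquad |s_{j+1}-\Psi(s_j)|\le C_2j.$$
In particular, each $s_j$ is within $C_2j$ of a pure point. Let $x_j$ be the sum of the two blocks of $s_j$. By (6) and Lipschitz continuity, $|x_{j+1}-g(x_j)|\le C_3(j+1)$.

Now choose $x_0$ as in (8), with $C\ge\max(C_3,2C_1/\varepsilon)$. Then $|s_j|\ge|x_j|/2\ge C_1(j+1)^2/\varepsilon$ whenever $s_j$ is defined. This puts $X_{2j}$ in $\mathscr N$, so the construction continues for ever. Hence $|X_{2j}|/j\to\infty$, and Lemma 2.1(b) applies. □

## 4. Stability is not monotone in the step size

By (2) and Theorem 2.2, there is a single threshold in one dimension and for symmetric tails. In general, reducing the step size can turn a geometrically ergodic chain into a transient one.

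**Theorem 4.1.** *For every $m$ there are a probit posterior on $\mathbb R^5$ and step sizes $h_0>h_1>\dots>h_{2m}>0$ such that ULA is geometrically ergodic at $h_0,h_2,\dots,h_{2m}$ and transient at $h_1,h_3,\dots,h_{2m-1}$.*

**Proof.** Let $\theta$ range over $\{0,\dots,2m\}$, and put $w_\theta=(2m+1-\theta,\,2m+2-\theta)$. These points lie on distinct rays. Interpolating linearly between the rays gives a ridge map $G':\mathbb R^2\to\mathbb R$ for which $G'(w_\theta)-\theta\,\mathbf 1\cdot w_\theta$ is $0$ for even $\theta$ and $2$ for odd $\theta$. Take $G(u)=u_+w_0$, let $W$ be given by Lemma 3.1, and set
$$\Psi_\theta(s)=\big(\nabla W(s)-\theta s-\theta(\mathbf 1\cdot s)\mathbf 1\big)_+,\qquad s\in\mathbb R_+\times\mathbb R^2_+.$$
All values of $\Psi_\theta$ are pure, and $\Psi_\theta(u,0)=(0,uw_\theta)$. Consequently $\Psi_\theta^4=0$ for even $\theta$, while $\Psi_\theta^2(u,0)=(2u,0)$ for odd $\theta$.

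Apply Lemma 3.2 with $h=1$ and $M$ large, and run ULA on the resulting posterior with step size $h_\theta=1-\theta/M$. The map (7) is replaced by $T_\theta=(\theta/M)I+h_\theta T$. For an orbit $y_n$ of $T_\theta$, put $s_n=h_\theta M\sigma(y_n)$ and $N_n=|y_n|+|s_n|$. Then
$$y_{n+1}=\iota s_n+M^{-1}\{\theta y_n-h_\theta\nabla V(y_n)\}.\tag{9}$$
In the following estimates the constants are independent of $M$.

By (9), each coordinate of $\sigma(y_{n+1})$ is at most $(C|y_n|/M-|s_n|)_+$. Hence $|s_{n+1}|\le C|y_n|$ and $N_{n+1}\le CN_n$. We claim that
$$y_{n+1}=\iota s_n+O(N_n/M),\qquad s_{n+2}=\Psi_\theta(s_n)+O(N_n/M).\tag{10}$$
The first relation is immediate. If $s_{n+1}=0$, then $s_{n+2}=h_\theta\sigma(\theta y_{n+1}-h_\theta\nabla V(y_{n+1}))$. The second relation then follows from the first, because $\sigma(\theta\iota s-\nabla V(\iota s))=\Psi_\theta(s)$. If $s_{n+1}\ne0$, then $s_n$, $y_{n+1}$ and $s_{n+2}$ are in turn $O(|y_n|/M)$, and it holds again.

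For even $\theta$, (10) shows that $s_8$, $s_9$ and $y_9$ are $O(N_0/M)$. So $N_9\le N_0/2$ for large $M$. For fixed $M$, the quantity $N_n$ is comparable to $|y_n|$, and Lemma 2.1(a) applies.

For odd $\theta$, let $e=\iota(1,0)$ and suppose that $|y_0-e|\le\delta$, with $\delta$ small. Then $s_0=0$, $y_1=O(1/M)$ and $s_1=(0,w_\theta)+O(\delta+1/M)$. The point $\Psi_\theta(s_1)$ is pure and close to $(2,0)$, so it equals $(\lambda,0)$ for some $\lambda\ge3/2$. By (10), $|y_4-\lambda e|\le\delta/2$ once $M$ is large.

Fix such an $M$, and start the chain at $\rho_0e$ with $\rho_0$ large. On $E$, homogeneity and (4) give by induction $|X_{4n}-\rho_ne|\le\delta\rho_n$ with $\rho_{n+1}\ge3\rho_n/2$. Lemma 2.1(b) completes the proof. □

## 5. Undecidability of convergence

### 5.1. A MACHINE THAT HALTS FROM EVERY CONFIGURATION

Geometric ergodicity constrains every starting point. We therefore need a machine whose behaviour is controlled even when it starts in the middle of its program with meaningless data.

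A *stack machine* has states $1,\dots,r$, a halting state $0$, and six stacks, each holding an infinite binary sequence. At each step, according to its state and the six top bits, it changes state and pushes a bit on, pops, or leaves alone each stack.

The next lemma is a version of the construction of Hooper (1966). We include a proof because we need the form of (b).

**Lemma 5.1.** *From a Turing machine $\mathscr M$ one can compute a stack machine with the following properties.*

(a) *If $\mathscr M$ halts on empty input, then the stack machine halts from every configuration, within a bounded number of steps.*

(b) *Otherwise the stack machine, started in state 1, runs for ever and never pops a bit of the initial contents of a stack.*

**Proof.** Three stacks hold the two halves of the tape of $\mathscr M$ and a history, whose top record includes the current state of $\mathscr M$. Symbols are coded by blocks of bits. Four loop-free routines act on these stacks alone:

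- *open* pushes end markers and the initial state, creating an empty tape above whatever is already there;
- *advance* performs and records one step of $\mathscr M$, treating the tape beyond the markers as blank, and halts if $\mathscr M$ does;
- *undo* reverses the step recorded on top;
- *close* reverses *open*.

Two more stacks are called $A_0$ and $A_1$. The *count* of such a stack is the number, possibly infinite, of ones above its first zero. For $i\in\{0,1\}$ and $j=1-i$, the procedure $\mathrm{Run}(i)$ is as follows.

1. Open; push 0 on $A_j$.
2. While the top of $A_i$ is 1: pop $A_i$; advance; call $\mathrm{Run}(j)$; push 1 on $A_j$.
3. While the top of $A_j$ is 1: pop $A_j$; call $\mathrm{Run}(j)$; undo; push 1 on $A_i$.
4. Pop $A_j$; close; return.

The main program, starting in state 1, pushes 0 on $A_0$ and then repeats for ever: call $\mathrm{Run}(0)$; push 1 on $A_0$. The sixth stack holds return addresses (line 2, line 3 or main). The index $i$ is kept in the state, and is flipped on a return to line 2 or 3. The machine halts on reading an ill-formed symbol.

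Let $H\in\{1,2,\dots,\infty\}$ be the halting time of $\mathscr M$. By the count of a call to $\mathrm{Run}(i)$ we mean the count of $A_i$ when the call is made. By induction on $n$, a call with count $n<H$ returns with every stack restored, since its own calls have counts $0,\dots,n-1,n-1,\dots,0$. When $H=\infty$ this gives (b), because the program then pops only symbols that it has pushed.

Now let $H<\infty$. A call with count at least $H$ halts the machine at its $H$th advance. Suppose that some run, from an arbitrary configuration, never halts. Then every call made during this run has count less than $H$, and so returns with no net effect.

Within any one loop, the counts of successive calls are therefore strictly monotone and less than $H$. So every loop ends, and the run is never in the main program. It follows that the run makes infinitely many *unmatched* returns, that is, returns from calls that it did not itself make.

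Consider an unmatched return from $\mathrm{Run}(j)$ into $\mathrm{Run}(i)$, at which $A_j$ has count $n$. Whether execution resumes in line 2 or in line 3, two things follow.

- If $n\ge1$, then line 3 goes on to make a call with count at least $n-1$. Hence $n\le H$.
- Line 3 pushes at least $n+1$ ones on $A_i$. Hence the corresponding count at the next unmatched return is at least $n+1$.

These cannot both hold for ever. So every run halts, and compactness of the configuration space makes the halting time bounded. □

### 5.2. CODING THE MACHINE AS A LAYER

**Lemma 5.2.** *There is an integer $p$ such that, from any Turing machine $\mathscr M$, one can compute a layer on $\mathbb R^p_+$ which is nilpotent if $\mathscr M$ halts on empty input, and escapes robustly otherwise.*

**Proof.** We use the stack machine of Lemma 5.1.

*Coding.* For $b\in\{0,1\}$ let $\phi_b(\xi)=(\xi+2b+1)/5$ and $I_b=\phi_b([0,1])$. Associate a binary sequence with each $\xi\in[0,1]$ as follows. If $\xi\in I_b$, it is $b$ followed by the sequence of $\phi_b^{-1}(\xi)$; otherwise it consists of zeros. Each stack operation is then carried out by one of the five affine maps $\mathrm{id},\phi_0^{\pm1},\phi_1^{\pm1}$.

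Let $\Omega=\Omega_0\times\dots\times\Omega_7$, where
$$\Omega_0=\bigcup_{q=1}^r[q-\tfrac14,q+\tfrac14],\qquad\Omega_1=\dots=\Omega_6=I_0\cup I_1,\qquad\Omega_7=[\tfrac12,\tfrac32].$$
A point $x=(u,\xi)\in\mathbb R_+\times\mathbb R_+^8$ is *valid* if $u>0$ and $\xi/u\in\Omega$. It then represents a non-halting configuration, with state read from $\xi_0/u$ and stacks from $\xi_1/u,\dots,\xi_6/u$. The coordinate $\xi_7$ will be used to destroy invalid points.

*The map.* A *table* is a non-negative, continuous, eventually constant, piecewise linear function $f$ on $[0,\infty)$ with rational data. We write $f[t]=uf(t/u)$, with value zero when $u=0$. This is a ridge map of $(u,t)\in\mathbb R_+^2$.

Choose a table $D_0$ equal to $q$ on $[q-\frac14,q+\frac14]$ for each $q\le r$, and a table $D$ equal to $b$ on $I_b$. Put
$$e=64D_0[\xi_0]+\sum_{j=1}^62^{j-1}D[\xi_j].$$
At a valid point, $e/u$ is an integer which determines the next step of the machine. Choose further tables as follows:

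- at these integers, $\nu$ gives the next state;
- at these integers, $f_{j,\phi}$ is 0 if the step applies the affine map $\phi$ to stack $j$, and 1 otherwise;
- $\chi_j\le1$ vanishes outside $\Omega_j$, and equals 1 at distance at least $1/50$ from the complement of $\Omega_j$.

Writing $\phi[t]$ for the linear form $u\phi(t/u)$, set
$$\tilde u=u,\qquad\tilde\xi_0=\nu[e],\qquad\tilde\xi_7=\min_{0\le j\le7}\chi_j[\xi_j],$$
$$\tilde\xi_j=\sum_\phi\big(\phi[\xi_j]-5f_{j,\phi}[e]\big)_+,\qquad1\le j\le6.$$
Finally let $F(x)=10\min(\tilde x,2r\xi_7)$, the minimum being taken in each coordinate.

At a valid point this last minimum has no effect, and only the selected $\phi$ contributes to $\tilde\xi_j$. So $F$ multiplies $u$ by 10 and performs one step of the machine. At an invalid point $\tilde\xi_7=0$, so that $F^2(x)=0$. If $\mathscr M$ halts, then $F$ is therefore nilpotent, by Lemma 5.1(a).

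*Escape.* Suppose that $\mathscr M$ does not halt. Start with $u=\rho$ and $\xi/u=(1,\frac3{10},\dots,\frac3{10},1)$, and note that $\frac3{10}=\phi_0(\frac12)$. By Lemma 5.1(b), along the exact orbit every normalized stack coordinate has the form $\phi_b(t)$ with $t\in[\frac15,\frac45]$. Hence each $\xi_j/u$ stays at distance at least $1/25$ from the complement of $\Omega_j$.

Now allow an error of size $C(n+1)$ at step $n\ge0$. As long as the normalized coordinates are within $1/50$ of their exact values, $F$ selects the correct operations, multiplies $u$ by 10, and resets $\xi_0/u$ and $\xi_7/u$ exactly. For large $\rho$ we then have $u_n\ge\rho10^n/2$, so the $n$th error changes the normalized coordinates by $O((n+1)10^{-n}/\rho)$.

In a stack coordinate, an error is divided by 5 at each later push and multiplied by 5 at each later pop. After step $n$ the stack is at most $n+1$ bits above its initial level, and it never falls below that level. So the $n$th error is magnified by at most $5^{n+1}$. The total deviation is
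$$O\Big(\rho^{-1}\sum_n(n+1)2^{-n}\Big),$$
which is less than $1/50$ for large $\rho$. Thus $u_n\ge\rho10^n/2$ for all $n$.

*Reduction to one layer.* Since $\min(s,t)=s-(s-t)_+$, the formulae above express $F$ as a composition $g_\ell\circ\dots\circ g_1$ of layers. The number $\ell$ and the intermediate dimensions do not depend on $\mathscr M$, which affects only the terms of the ridge maps. On the product of the $\ell$ domains define the layer
$$g(x^1,\dots,x^\ell)=\big(g_\ell(x^\ell),g_1(x^1),\dots,g_{\ell-1}(x^{\ell-1})\big).$$
It is nilpotent when $F$ is.

For a sequence satisfying the hypothesis of (8), the first block at times $n\ell$ is an orbit of $F$ with errors $O(n+1)$. If $\mathscr M$ does not halt and this block starts as above, its norm is at least $\rho10^n/2$. The inequality $|x_{j+1}|\le C'|x_j|+C(j+1)$ carries the exponential lower bound to intermediate times. For large $\rho$ this gives the conclusion of (8). □

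### 5.3. THE MAIN THEOREM

**Theorem 5.3.** *There is an integer $k_0$ with the following property. Fix $k\ge k_0$ and a rational $h\in(0,2)$. From any Turing machine $\mathscr M$ one can compute a probit posterior on $\mathbb R^k$ for which ULA with step size $h$ is*

(a) *geometrically ergodic if $\mathscr M$ halts on empty input;*

(b) *transient otherwise.*

*Consequently no algorithm can decide from the data $b_1,\dots,b_J$ whether the chain is geometrically ergodic, whether it has a stationary distribution, or whether it is recurrent.*

**Proof.** Combine Lemma 5.2 and Theorem 3.3, with $k_0=2p+2$. For $k>k_0$, pad the $b_j$ with zeros, so that the extra coordinates are independent stable autoregressions. The last assertion follows from the undecidability of the halting problem. □

Even when the chain converges, the time it needs cannot be bounded effectively.

**Corollary 5.4.** *For such $k$ and $h$, let $\tau_B=\min\{n\ge1:|X_n|\le1\}$. The mean $\mathrm E_0\tau_B$ is finite in case (a) of Theorem 5.3, but is not bounded in that case by any computable function of the data.*

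**Proof.** Finiteness follows from the drift condition in Lemma 2.1. In case (b) the mean is infinite, since the chain is transient and has a positive transition density. Now $\mathrm E_0\tau_B=\sum_{n\ge0}P_0(\tau_B>n)$ can be computably approximated from below. Given a computable bound, we could run $\mathscr M$ and this approximation in parallel until either $\mathscr M$ halted or the bound was exceeded. This would decide the halting problem. □

The proof of Theorem 3.3 also applies with the noise removed. So it is likewise undecidable whether gradient descent with a given constant step converges from every starting point, for the strongly convex functions (3).

## 6. Concluding remarks

The criterion (2) has an exact counterpart in every dimension when the tails are symmetric, and no computable counterpart in general. The difficulty belongs to the algorithm rather than to the model: the usual data augmentation sampler is geometrically ergodic for every probit posterior with a proper normal prior (Chakraborty and Khare 2017).

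Our examples are badly conditioned, and the transient ones necessarily have $h\ge2/\gamma\ge4/L$. They leave the guarantees for small steps untouched. They do show that, beyond that range, stability at one step size does not imply stability at a smaller one.

We have not tried to minimize $k_0$, or the dimension in Theorem 4.1. In particular, we do not know whether stability is decidable for probit posteriors in the plane, or for probit posteriors of bounded condition number.

## References

Blondel, V.D., Bournez, O., Koiran, P. and Tsitsiklis, J.N. (2001) The stability of saturated linear dynamical systems is undecidable. *J. Comput. System Sci.*, **62**, 442–462.

Chakraborty, S. and Khare, K. (2017) Convergence properties of Gibbs samplers for Bayesian probit regression with proper priors. *Electron. J. Statist.*, **11**, 177–210.

Chatziafratis, V., Roughgarden, T. and Wang, J.R. (2019) On the computational power of online gradient descent. In *Proceedings of the 32nd Conference on Learning Theory*.

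Chewi, S., Erdogdu, M.A., Li, M.B., Shen, R. and Zhang, M. (2021) Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. arXiv:2112.12662.

Dalalyan, A.S. (2017) Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. Roy. Statist. Soc. Ser. B*, **79**, 651–676.

Durmus, A. and Moulines, É. (2017) Nonasymptotic convergence analysis for the unadjusted Langevin algorithm. *Ann. Appl. Probab.*, **27**, 1551–1587.

Gamarnik, D. (2002) On deciding stability of constrained homogeneous random walks and queueing systems. *Math. Oper. Res.*, **27**, 272–293.

Goles, E. and Olivos, J. (1980) Periodic behaviour of generalized threshold functions. *Discrete Math.*, **30**, 187–189.

Hooper, P.K. (1966) The undecidability of the Turing machine immortality problem. *J. Symbolic Logic*, **31**, 219–234.

Journée, M., Nesterov, Y., Richtárik, P. and Sepulchre, R. (2010) Generalized power method for sparse principal component analysis. *J. Mach. Learn. Res.*, **11**, 517–553.

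Meyn, S.P. and Tweedie, R.L. (1993) *Markov Chains and Stochastic Stability.* London: Springer-Verlag.

Moore, C. (1990) Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.*, **64**, 2354–2357.

Pedrotti, F. and Whalley, P.A. (2026) Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.

Petruccelli, J.D. and Woolford, S.W. (1984) A threshold AR(1) model. *J. Appl. Probab.*, **21**, 270–286.

Roberts, G.O. and Tweedie, R.L. (1996) Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, **2**, 341–363.

Siegelmann, H.T. and Sontag, E.D. (1995) On the computational power of neural nets. *J. Comput. System Sci.*, **50**, 132–150.
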